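# The Worst-Case Conservatism of Dilated Matrix Inequalities under an Ellipsoidal Actuator Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L_2$-gain design with a bounded actuator, the bounded real, invariant ellipsoid and constraint matrix inequalities (MIs) are made tractable by sharing a Lyapunov matrix or, after dilation, a slack matrix. We determine the worst-case cost of this sharing relative to separate Lyapunov matrices. The results cover every common-slack dilation that is convex for fixed scalar parameters, is invariant under orthogonal changes of state coordinates, and implies the three standard MIs. Let the closed loop have order $N$, and let the dilated design use an actuator $\beta>1$ times larger. For fixed $\beta$, the best such dilation loses a worst-case factor $\big((\beta^2+1)/(\beta^2-1)\big)^N$ in its gain bound, up to factors polynomial in $N$. The actual gain of the resulting controllers can be worse at the same exponential rate. On every plant, a common Lyapunov matrix with one scalar multiplier and a doubled actuator comes within a factor 8 of every such dilation. Both state and output feedback are treated.

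## 1. INTRODUCTION

A standard way to attenuate disturbances without saturating an actuator is to combine the bounded real MI with an invariant ellipsoid on which the control stays below its limit [2], [3]. The two requirements call for different Lyapunov matrices, but the usual change of controller variables needs them to agree [4]. Dilation moves this restriction to a slack matrix. It has been developed in discrete time [5] and in continuous time [6]–[8].

Sajjadi-Kia and Jabbari [1] dilated all three MIs of the saturation problem. They proved that their gain bound is never worse than the conventional one, and their examples show improvements of roughly 15–38%. This leaves open how much conservatism remains, and whether a better dilation could remove it.

The comparisons in [1] and [5]–[8] rest on inclusions between feasible sets and on numerical tests. Rotea and Khargonekar [9] showed that dynamic state feedback can outperform static feedback in a mixed problem, and our example exploits a related effect. Lee [10] recently gave algebraic and topological obstructions to exact convexification. We know of no earlier quantitative limit that applies to dilations as a class.

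Here, we show that a common slack matrix certifies a whole family of reduced models along with the closed loop. A certified transfer function can therefore grow no faster, on entering the left half-plane, than one of order two. With separate Lyapunov matrices it can grow exponentially in the order. This difference gives the exact exponential rate of the worst-case loss (Theorem 5). It also bounds, independently of the order, what dilation can gain over a scaled common Lyapunov matrix with a larger actuator (Theorem 2).

The plant has order $n$ and is given by

$$
\dot x_p=Ax_p+B_1w+B_2u,\qquad z=C_1x_p+D_{11}w+D_{12}u,\qquad y=C_2x_p+D_{21}w. \tag{1}
$$

The controller is either a static state feedback, with $N=n$, or a compensator $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c$ of prescribed order $n_c\ge1$, with $N=n+n_c$. In [1], $n_c=n$. The closed loop is

$$
\dot x=A_{cl}x+B_{cl}w,\qquad z=C_{cl}x+D_{cl}w,\qquad u=Kx,\qquad x\in\mathbb R^N, \tag{2}
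$$

and $T$ is its transfer function from $w$ to $z$. The normalized actuator size is $\rho=u_{lim}/w_{max}$. We write $\mathbf{He}(M)=M+M^T$ and

$$
r(\theta)=\frac{1+\theta}{1-\theta},\qquad 0\le\theta<1 .
$$

## 2. What Conventional and Dilated MIs Can Certify

### 2.1 The Class of Dilated MIs

The standard MIs, in $Q_1,Q_2>0$ and $\alpha>0$, are

$$
\begin{pmatrix}\mathbf{He}(A_{cl}Q_1)&B_{cl}&Q_1C_{cl}^T\\ \star&-\gamma I&D_{cl}^T\\ \star&\star&-\gamma I\end{pmatrix}<0, \tag{3}
$$

$$
\begin{pmatrix}\mathbf{He}(A_{cl}Q_2)+\alpha Q_2&B_{cl}\\ \star&-\alpha I\end{pmatrix}<0, \tag{4}
$$

$$
\begin{pmatrix}-Q_2&-Q_2K^T\\ \star&-\rho^2I\end{pmatrix}<0. \tag{5}
$$

**Lemma 1** ([2]). *MI (3) is feasible if and only if $A_{cl}$ is Hurwitz and $\|T\|_\infty<\gamma$. MIs (4) and (5) imply $|u(t)|\le u_{lim}$ whenever $x(0)=0$ and $\sup_t|w(t)|\le w_{max}$.*

Put $V_i=x^TQ_i^{-1}x$. By congruence and Schur complements, (3)–(5) are respectively equivalent to

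$$
\dot V_1+|z|^2/\gamma<\gamma|w|^2,\qquad \dot V_2+\alpha V_2<\alpha|w|^2,\qquad |u|^2<\rho^2V_2, \tag{6}
$$

for $(x,w)\ne0$ in the first two and $x\neq0$ in the third. MI (4) also places the eigenvalues of $A_{cl}$ in $\operatorname{Re}s<-\alpha/2$.

A dilated design with slack matrix $G$ sees the closed loop through the tuple

$$
(G,M,B,F,Y)=(G,\ A_{cl}G,\ B_{cl},\ C_{cl}G,\ KG). \tag{7}
$$

**Definition.** Fix $D_{cl},\gamma,\alpha,\rho$. A *dilation* is a set $\mathcal S$ of real tuples $(G,M,B,F,Y)$ with three properties.

1. $\mathcal S$ is convex.
2. $\mathcal S$ is invariant under $(G,M,B,F,Y)\mapsto(U^TGU,U^TMU,U^TB,FU,YU)$ for orthogonal $U$.
3. For every element, $G$ is nonsingular, and the closed loop defined by (7) satisfies (3)–(5) for some $Q_1,Q_2>0$.

A closed loop is *certified at $(\gamma,\alpha,\rho)$* if, for some $G$, its tuple belongs to some dilation.

For example, the MIs of [1] are

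$$
\begin{pmatrix}X_1&B&0&-X_1\\ \star&-\gamma I&D_{cl}^T&0\\ \star&\star&-\gamma I&0\\ \star&\star&\star&0\end{pmatrix}
+\mathbf{He}\left[\begin{pmatrix}M-\frac12G\\0\\F\\G\end{pmatrix}\begin{pmatrix}I&0&0&-2\epsilon_1I\end{pmatrix}\right]<0,
$$

$$
\begin{pmatrix}X_2&B&-X_2\\ \star&-\alpha I&0\\ \star&\star&0\end{pmatrix}
+\mathbf{He}\left[\begin{pmatrix}M+\frac{\alpha-1}2G\\0\\G\end{pmatrix}\begin{pmatrix}I&0&-2\epsilon_2I\end{pmatrix}\right]<0,
$$

$$
\begin{pmatrix}X_2&0&-X_2\\ \star&-\rho^2 I&0\\ \star&\star&0\end{pmatrix}
+\mathbf{He}\left[\begin{pmatrix}-G\\-Y\\G\end{pmatrix}\begin{pmatrix}I&0&-2\epsilon_3I\end{pmatrix}\right]<0.
$$

Fix any $\epsilon_i\in(0,1)$, and let $\mathcal S$ consist of the tuples for which suitable $X_1,X_2>0$ exist. The MIs are jointly affine in the tuple and the $X_i$, which gives property 1. Congruence gives property 2. The last diagonal blocks force $\mathbf{He}(G)>0$. Restricting each MI to the vectors orthogonal to its block column gives (3)–(5) with $Q_i=X_i$, so property 3 holds.

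The definition allows any number of further matrix variables that enter convexly, and any number of scalar search parameters. It even allows $\mathcal S$ to be chosen for the plant at hand.

### 2.2 A Growth Bound for Separate Lyapunov Matrices

The following is a half-plane form of a classical estimate for rational functions [11].

**Lemma 2.** *Let $T$ have a realization of order $d$ with eigenvalues in $\operatorname{Re}s<-\sigma<0$. Then $\|T(s)\|\le r(\theta)^d\|T\|_\infty$ on $\operatorname{Re}s=-\theta\sigma$, for $0\le\theta<1$.*

**Proof.** Let $\lambda_i$ be the eigenvalues and put $\Pi(s)=\prod_i(s-\lambda_i)/(s+\bar\lambda_i)$. The product $\Pi T$ is analytic and bounded in the closed left half-plane, and $|\Pi|=1$ on the imaginary axis. The maximum principle gives $\|\Pi(s)T(s)\|\le\|T\|_\infty$ in that half-plane. On the stated line,

$$
\left|\frac{s+\bar\lambda_i}{s-\lambda_i}\right|\le\frac{|\operatorname{Re}\lambda_i|+\theta\sigma}{|\operatorname{Re}\lambda_i|-\theta\sigma}\le r(\theta).\qquad\blacksquare
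$$

### 2.3 A Growth Bound for Every Dilation

For a certified closed loop, the exponent $N$ drops to 2. The proof combines two known devices: compression by averaging with a reflection [12], and interpolation by projection in model reduction [13].

**Theorem 1.** *Let (2) be certified at $(\gamma,\alpha,\rho)$, and let $0<\sigma\le\alpha/2$ and $0\le\theta<1$. Then*

$$
\|T(s)\|\le r(\theta)^2\gamma\qquad\text{on }\operatorname{Re}s=-\theta\sigma. \tag{8}
$$

*If $D_{cl}=0$, then also*

$$
\|T(-\theta\sigma)\|\le\gamma/(1-\theta). \tag{9}
$$

**Proof.** Fix $s$ on the line and a complex vector $w$. The matrix $sG-M=(sI-A_{cl})G$ is nonsingular. Put $\xi=(sG-M)^{-1}Bw$, so that $T(s)w=F\xi+D_{cl}w$. If $\xi=0$, the required bound on $|T(s)w|$ follows from $\|D_{cl}\|<\gamma$.

Otherwise, let the columns of $Z$ be an orthonormal basis of $\operatorname{span}\{\operatorname{Re}\xi,\operatorname{Im}\xi\}$. Complete $Z$ to the two orthogonal matrices $[Z\ \ \pm Z_\perp]$. Applying property 2 with each and averaging shows that $\mathcal S$ contains

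$$
\left(\begin{pmatrix}Z^TGZ&0\\0&Z_\perp^TGZ_\perp\end{pmatrix},\ \begin{pmatrix}Z^TMZ&0\\0&Z_\perp^TMZ_\perp\end{pmatrix},\ \begin{pmatrix}Z^TB\\0\end{pmatrix},\ (FZ\ \ 0),\ (YZ\ \ 0)\right).
$$

By property 3, $Z^TGZ$ is nonsingular, and

$$
\hat T(\zeta)=FZ(\zeta Z^TGZ-Z^TMZ)^{-1}Z^TB+D_{cl}
$$

satisfies $\|\hat T\|_\infty<\gamma$. This realization has order at most two, and its eigenvalues lie in $\operatorname{Re}\zeta<-\sigma$.

Write $\xi=Z\eta$. Then $Z^T(sG-M)Z\eta=Z^TBw$, and hence $\hat T(s)w=T(s)w$. Lemma 2 applied to $\hat T$ gives $|T(s)w|\le r(\theta)^2\gamma|w|$, which proves (8).

For (9), $s$ is real and it suffices to consider real $w$. Then $Z$ has one column, so $\hat T(\zeta)=E/(\zeta+\nu)$ with $\nu>\sigma$ and $\|E\|<\gamma\nu$. Therefore

$$
\|\hat T(-\theta\sigma)\|\le\frac{\gamma\nu}{\nu-\theta\sigma}\le\frac{\gamma}{1-\theta}.\qquad\blacksquare
$$

### 2.4 Recovering a Common Lyapunov Matrix

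**Lemma 3.** *Suppose (4) and (5) hold at $(\alpha,\rho)$. Let $\theta,t\in(0,1)$, and suppose $\sup_{\operatorname{Re}s=-\theta\alpha/2}\|T(s)\|<h$. Then the same closed loop satisfies (3)–(5) at*

$$
\gamma'=h/\sqrt t,\qquad\alpha'=\theta\alpha,\qquad\rho'=\rho/\sqrt{\theta(1-t)},
$$

*with $Q_1$ a positive multiple of $Q_2$.*

**Proof.** Lemma 1, applied to $A_{cl}+\frac{\alpha'}2I$, gives a positive definite quadratic form $V_0$ with

$$
\dot V_0+\alpha'V_0+|z|^2/h^2<|w|^2 .
$$

Take $V_2$ from (6) and put $V=\alpha' tV_0+\theta(1-t)V_2$. Since $\alpha'<\alpha$,

$$
\dot V+\alpha'V+\alpha'|z|^2/\gamma'^2<\alpha'|w|^2 .
$$

Dropping the term in $z$ gives the second inequality of (6) for $V$. The third follows from $V\ge\theta(1-t)V_2$. Dropping $\alpha'V$ instead gives the first inequality for $(\gamma'/\alpha')V$. $\blacksquare$

## 3. The Multi-objective Saturation Problem

For a given plant and controller class, we compare five infima of $\gamma$. In each, the controller and $\alpha$ are free.

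- $\gamma_{con}(\rho)$, **Algorithm 1** of [1]: MIs (3)–(5) with $Q_1=Q_2$.
- $\gamma_{new}(\rho)$, **Algorithm 2** of [1]: its dilated MIs, with independent $\epsilon_1,\epsilon_2,\epsilon_3$.
- $\gamma_{sc}(\rho)$, the **scaled conventional design**: MIs (3)–(5) with $Q_1=\lambda Q_2$ for some $\lambda>0$. This is Algorithm 1 with a free choice of the unit of $z$.
- $\gamma_{dil}(\rho)$, the **best dilation**: all certified closed loops.
- $\gamma_{sep}(\rho)$, **separate Lyapunov matrices**: MIs (3)–(5) with no coupling.

For fixed $\lambda$, the scaled conventional MIs define a dilation with $G=Q_2$. Together with Theorem 4 of [1], this gives

$$
\gamma_{sep}\le\gamma_{dil}\le\gamma_{new}\le\gamma_{con},\qquad\gamma_{dil}\le\gamma_{sc}\le\gamma_{con}. \tag{10}
$$

All five values are nonincreasing in $\rho$.

**Theorem 2.** *Let $\theta,t\in(0,1)$ and $\beta=1/\sqrt{\theta(1-t)}$. For every plant and every $\rho>0$,*

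$$
\gamma_{sc}(\beta\rho)\le\frac{r(\theta)^N}{\sqrt t}\,\gamma_{sep}(\rho),\qquad
\gamma_{sc}(\beta\rho)\le\frac{r(\theta)^2}{\sqrt t}\,\gamma_{dil}(\rho).
$$

*In particular, $\gamma_{sc}(2\rho)\le8\gamma_{dil}(\rho)$.*

**Proof.** Apply Lemma 2 or Theorem 1, respectively, with $\sigma=\alpha/2$. Then apply Lemma 3 and take infima. The last statement is the case $\theta=1/3$, $t=1/4$. $\blacksquare$

We now construct plants showing that the exponential factor in the first bound is necessary, even for the best dilation.

### 3.1 State Feedback Case

Given $\beta\ge1$ and $0<\delta<1$, set

$$
a=\frac2\delta-2,\qquad k=2a+2,\qquad\rho^2=a+2,\qquad\sigma=\frac{1-\delta}{\beta^2},\qquad p=(1-\delta)\sigma .
$$

For $n\ge3$ and $b>0$, consider the plant with scalar $w,u,z$ given by

$$
\begin{aligned}
\dot x_1&=ax_1+w+u,& z&=b(u+kx_1),\\
\dot x_2&=-px_2+w+z,\\
\dot x_3&=-x_3+w,&\dot x_i&=-x_i+x_{i-1}\quad(4\le i\le n).
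\end{aligned}\tag{11}
$$

The unstable state $x_1$ makes the actuator limit force a large $\alpha$. The slow mode at $-p$ must then be moved, and $z$ is the effort spent in moving it. The remaining states are filtered copies of the disturbance, which a controller can use to make that effort exponentially small.

**Theorem 3.** *The plant (11) has the following properties.*

*(a) For every $b>0$ and every controller of any order, a closed loop certified at $(\gamma,\alpha,\beta\rho)$ satisfies*

$$
\gamma\ge\delta,\qquad\|T\|_\infty\ge\Big(\frac{\delta^2}{16\gamma}\Big)^{2/\delta}.
$$

*(b) For all sufficiently large $b$, state feedback gives*

$$
0<\gamma_{sep}(\rho)\le(1-p)\,r(p)^{3-n},\qquad\gamma_{con}(\rho)<8/\delta .
$$

**Proof.** *Step 1: two interpolation conditions.* Consider any closed loop satisfying (4) and (5) at $(\alpha,\beta\rho)$. Take $w=1$ and $x=(aI-A_{cl})^{-1}B_{cl}$, so that $A_{cl}x+B_{cl}w=ax$. The first row of (11) gives $u=-1$. From (6),

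$$
(2a+\alpha)V_2(x)<\alpha,\qquad 1<\beta^2\rho^2V_2(x).
$$

Hence $\alpha/2>a/(\beta^2\rho^2)=\sigma$, and all closed-loop eigenvalues lie in $\operatorname{Re}s<-\sigma$.

The transfer function $H_2$ from $w$ to $x_2$ is therefore analytic at $-p$. Since $(s+p)H_2(s)=1+T(s)$,

$$
T(-p)=-1. \tag{12}
$$

Lemma 2 now gives $\|T\|_\infty\ge r(1-\delta)^{-N}$. Thus $\gamma_{sep}(\rho)>0$ for every fixed controller order.

*Step 2: proof of (a).* Here $D_{cl}=0$, so (9) with $\theta=1-\delta$ and (12) give $\gamma\ge\delta$.

By (8) with $\theta=1-\delta/2$, we have $|T|\le J:=16\gamma/\delta^2$ on the line $\operatorname{Re}s=-(1-\delta/2)\sigma$. The function $T$ is analytic and bounded between this line and the imaginary axis. Hadamard's three-lines theorem gives

$$
1=|T(-p)|\le\|T\|_\infty^{\vartheta}J^{1-\vartheta},\qquad\vartheta=\frac{\delta}{2-\delta}.
$$

Since $J>1$ and $(1-\vartheta)/\vartheta\le2/\delta$, part (a) follows.

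*Step 3: the actuator constraint.* Both designs for (b) have the form

$$
u=-kx_1+fx_p/b,
$$

where the row $f$ is independent of $b$ and has first entry zero. Then $z=fx_p$, and the dynamics of $x_2,\dots,x_n$ involve neither $b$ nor $x_1$. The closed-loop matrices converge as $b\to\infty$. Because the MIs are strict, it suffices to verify them in the limit, where $\dot x_1=(a-k)x_1+w$ and $u=-kx_1$.

Put $\mu=1/(a+\frac32)$, $\alpha=2-\mu/4$ and $V_a=\mu k^2x_1^2$. Then $1<\alpha<2$, and

$$
\dot V_a+2V_a=\mu k^2(2x_1w-kx_1^2)\le\mu kw^2=(2-\mu)w^2. \tag{13}
$$

Also $u^2=V_a/\mu$ and $1/\mu<\rho^2$. Thus any positive definite form $V\ge V_a$ satisfies the third inequality of (6).

Finally, consider any subsystem driven only by $w$ whose eigenvalues have real part at most $-1$. It admits a positive definite quadratic form $V_b$ with

$$
\dot V_b+\alpha V_b<\mu w^2/4 \tag{14}
$$

unless its state and $w$ both vanish. To obtain $V_b$, solve a Lyapunov equation for the state matrix shifted by $\alpha/2<1$, and multiply the solution by a small positive number.

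*Step 4: the conventional design.* Choose $z=-(2-p)x_2$, so that $\dot x_2=-2x_2+w$. Then

$$
\frac d{dt}(\mu x_2^2)+2\mu x_2^2\le\mu w^2/2 .
$$

Let $V=V_a+\mu x_2^2+V_b$, with $V_b$ chosen for $\eta=(x_3,\dots,x_n)$. Adding (13) and (14), and using $\alpha<2$ for strictness, gives $\dot V+\alpha V<\alpha w^2$.

For $\gamma=4/\mu=8/\delta-2$ we have $z^2\le4x_2^2\le\gamma V$. Therefore

$$
\dot V+z^2/\gamma\le\dot V+\alpha V<\alpha w^2\le\gamma w^2 .
$$

All of (6) holds with the single form $V$, so $\gamma_{con}(\rho)<8/\delta$.

*Step 5: the design with separate Lyapunov matrices.* Let $\ell=n-2$. The transfer functions from $w$ to the entries of $\eta$ are $(s+1)^{-i}$ for $1\le i\le\ell$. They span the strictly proper functions with denominator $(s+1)^\ell$. This space contains

$$
T_0(s)=-\frac{1-p}{1+s}\left(\frac{1-s}{r(p)(1+s)}\right)^{\ell-1},
$$

which satisfies $T_0(-p)=-1$ and $\|T_0\|_\infty=(1-p)r(p)^{3-n}$. Because $T_0(-p)=-1$, the space also contains $E(s)=(1+T_0(s))/(s+p)$.

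Choose rows $c_0,c_1$ such that $c_0\eta$ and $c_1\eta$ have transfer functions $T_0$ and $E$. Set

$$
z=c_0\eta-(2-p)(x_2-c_1\eta).
$$

The subsystem $(x_2,\eta)$ then has eigenvalues $-2$ and $-1$, and

$$
(s+2)H_2=1+T_0+(2-p)E=(s+2)E .
$$

Thus $H_2=E$ and $T=T_0$ for every $b$. By Lemma 1, (3) is feasible for every $\gamma>\|T_0\|_\infty$.

Choose $V_b$ for the subsystem $(x_2,\eta)$. By (13) and (14), $V_2=V_a+V_b$ satisfies the last two inequalities of (6). This proves (b). $\blacksquare$

**Remark.** The gap in the *bound* $\gamma$ needs neither the slow mode nor the large constant $b$. Delete $x_2$ and take $z=c_0\eta$. Every controller then has $T=T_0$, and $\gamma_{sep}(\rho)$ equals the actual gain $\|T_0\|_\infty$. The bound on $\alpha$ in Step 1 and inequality (9) still give $\gamma_{dil}(\beta\rho)\ge\delta$. The role of $x_2$ in (11) is to turn a poor bound into a poor controller.

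### 3.2 Output Feedback Case

Theorem 3(a) already covers dynamic controllers. We next show that the controller states also contribute to the exponent.

**Theorem 4.** *Give (11) the measurement $y=(x_p,w)$, and let $n_c\ge1$ and $N=n+n_c$. For all sufficiently large $b$, output feedback of order $n_c$ gives*

$$
0<\gamma_{sep}(\rho)\le(1-p)\,r(p)^{4-N},\qquad\gamma_{con}(\rho)<8/\delta . \tag{15}
$$

**Proof.** Positivity was shown in Step 1 above. Use $n_c-1$ controller states to lengthen the chain $x_3,\dots,x_n$. This produces the plant (11) of order $N-1$, which we write as $\dot{\bar x}=\bar A\bar x+\bar B_1w+\bar B_2u$. Let $\bar K$ be either of the gains constructed for it in Theorem 3(b).

Take $u$ itself as the last controller state, with

$$
\dot u=\bar K(\bar A\bar x+\bar B_1w+\bar B_2u)-2(u-\bar K\bar x).
$$

This compensator is strictly proper and has order $n_c$. With $e=u-\bar K\bar x$, the closed loop is

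$$
\dot{\bar x}=(\bar A+\bar B_2\bar K)\bar x+\bar B_2e+\bar B_1w,\qquad\dot e=-2e .
$$

In these coordinates, replace each $Q_i$ by $\operatorname{diag}(Q_i,\varepsilon)$. Each of (3)–(5) acquires one row and column. The new diagonal entries are $-4\varepsilon$, $-(4-\alpha)\varepsilon$ and $-\varepsilon$, and the new off-diagonal entries are $O(\varepsilon)$. The Schur complements therefore differ from the original strict MIs by $O(\varepsilon)$.

Hence the MIs hold for small $\varepsilon>0$. Equality of $Q_1$ and $Q_2$, where it held, is preserved. $\blacksquare$

### 3.3 Numerical Examples

Take $\delta=0.1$, so that $a=18$, $k=38$ and $\rho^2=20$, and take $b$ sufficiently large. Theorem 3(a) and the bounds (15), which also hold for state feedback, give the following values.

| Controller | $\beta$ | $p$ | $\gamma_{sep}(\rho)$ | $\gamma_{dil}(\beta\rho)$ |
|---|---|---|---|---|
| State feedback, $n=10$ | 1 | 0.81 | $\le2.6\times10^{-7}$ | $\ge0.1$ |
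| Output feedback, $n=n_c=20$ | 2 | 0.2025 | $\le3.1\times10^{-7}$ | $\ge0.1$ |

In the second row, every dilation loses more than five orders of magnitude despite having twice the actuator.

## 4. The Worst-Case Loss

Fix a plant order $n\ge3$ and either controller class, with $N\ge4$. Define

$$
W(\beta)=\sup\frac{\gamma_{dil}(\beta\rho)}{\gamma_{sep}(\rho)},
$$

where the supremum is over all plants of order $n$ and all $\rho$ with $0<\gamma_{sep}(\rho)<\infty$. For $\beta>1$, put

$$
L=N\ln\frac{\beta^2+1}{\beta^2-1}.
$$

**Theorem 5.** *Let $\beta_0>1$. In (a) and (b), $\beta\ge\beta_0$, and the constants $c,C>0$ depend only on $\beta_0$.*

*(a) The worst-case loss satisfies*

$$
\frac{c\,e^L}{1+L}\le W(\beta)\le C\sqrt{1+L}\;e^L .
$$

*The scaled conventional design already meets the upper bound.*

*(b) If $L\ge3$, there are a plant and a limit $\rho$ with $0<\gamma_{sep}(\rho)\le\gamma_{con}(\rho)<\infty$ such that every closed loop certified at $(\gamma,\alpha,\beta\rho)$ with $\gamma\le2\gamma_{con}(\rho)$ has actual gain*

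$$
\|T\|_\infty\ge e^{L-C\sqrt{L\ln L}}\;\gamma_{sep}(\rho).
$$

*This includes every solution of Algorithm 1 or 2 at $\beta\rho$ that is within a factor two of that algorithm's optimum.*

*(c) If $N\ge5$, then $W(1)=\infty$.*

*(d) For fixed $\Gamma>1$, the infimum of those $\beta\ge1$ with $W(\beta)\le\Gamma$ is $\Theta(\sqrt N)$ as $N\to\infty$.*

**Proof.** Write $\kappa=\beta^{-2}$, so that $L=N\ln r(\kappa)\ge2N\kappa$.

*Upper bound in (a).* In Theorem 2, choose

$$
\tau=\frac{\beta^4-1}{\beta^2+1+2N},\qquad\theta=\frac1{\beta^2-\tau},\qquad t=\frac\tau{\beta^2}.
$$

Since $0<\tau<\beta^2-1$, these values are admissible, and $\theta(1-t)=\kappa$. Direct calculation gives

$$
r(\theta)=\Big(1+\frac1N\Big)r(\kappa),\qquad
\frac1t=\frac{\beta^2}{\beta^2-1}\Big(1+\frac{2N}{\beta^2+1}\Big)\le\frac{1+L}{1-\kappa}.
$$

Hence $\gamma_{sc}(\beta\rho)\le e^{L+1}\sqrt{(1+L)/(1-\kappa)}\;\gamma_{sep}(\rho)$. Now use (10).

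*Lower bound in (a).* Use the plant (11), for which $p=(1-\delta)^2\kappa$. The derivative of $\ln r(\theta)$ is $2/(1-\theta^2)$, so

$$
\ln r(\kappa)-\ln r(p)\le\frac{4\delta\kappa}{1-\kappa^2}\le\frac{2\delta}{1-\kappa^2}\ln r(\kappa).
$$

For either controller class, (15) therefore gives

$$
-\ln\gamma_{sep}(\rho)\ge L-C_1\delta L-C_2, \tag{16}
$$

where $C_1=2/(1-\beta_0^{-4})$ and $C_2=4\ln r(\beta_0^{-2})$. Take $\delta=1/(L+2)$ and use $\gamma_{dil}(\beta\rho)\ge\delta$.

*(b).* By (15), $\gamma\le16/\delta$. Theorem 3(a) and (16) give

$$
\ln\frac{\|T\|_\infty}{\gamma_{sep}(\rho)}\ge L-C_1\delta L-C_2-\frac2\delta\ln\frac{256}{\delta^3}.
$$

With $\delta=\sqrt{(\ln L)/L}$, each subtracted term is $O(\sqrt{L\ln L})$. The statement about the algorithms follows from (10) and monotonicity in $\rho$.

*(c).* For $\beta=1$ we have $1-p\le2\delta$ and $r(p)\ge1/(2\delta)$. Thus $W(1)\ge\delta/(2\delta)^{N-3}$. Let $\delta\to0$.

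*(d).* In Theorem 2, take $t=1/\Gamma$ and $\theta=\tanh\big((\ln\Gamma)/(4N)\big)$. Then $r(\theta)^N/\sqrt t=\Gamma$ and $\beta^2=O(N)$.

Conversely, suppose $W(\beta)\le\Gamma$, and put $\beta'=\max(\beta,2)$. Then $W(\beta')\le\Gamma$. By (a) with $\beta_0=2$, the value of $L$ at $\beta'$ is bounded in terms of $\Gamma$. Hence $2N/\beta'^2$ is bounded too. For large $N$ this forces $\beta=\beta'=\Omega(\sqrt N)$. $\blacksquare$

## 5. CONCLUSIONS

The dilated MIs of [1] can improve individual designs, but in the worst case they remain exponentially far from what separate Lyapunov matrices achieve. No other dilation in the class of Section 2.1 improves on the exponential rate of a scaled common Lyapunov matrix. The loss appears in the actual closed-loop gain as well as in its estimate, for both state and output feedback.

The exponential rate is exact, but a factor of order $(1+L)^{3/2}$ remains between the two bounds in Theorem 5(a). The lower bounds concern convex, orthogonally invariant conditions on the tuple (7) that imply the ellipsoidal MIs. They do not cover iterative bilinear methods, Youla parametrizations, or other estimates of the reachable set.
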